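# The Optimal Size of Read-Once Branching Programs for Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several boosting algorithms, including the classical noise-tolerant ones, arrange weak hypotheses in a branching program and call the weak learner once per node. Their error is known to decay exponentially in the square root of the size. We show that this rate is optimal, and we determine its dependence on the advantage $\gamma$. If no path tests the same weak hypothesis twice, the optimal size for error $\varepsilon$ is $\Theta(\gamma^{-3}\log^2(1/\varepsilon))$. For two-sided weak learners the leading factor is exactly $(3/(8\gamma))^3$ as $\gamma,\varepsilon\to0$. It is attained by a program built from the Bhattacharyya divergence of skew $2/3$, and exact vote counting cannot attain it. We also determine the optimal size when the program may reject inputs, and the optimal width for the coin problem.

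## 1 Introduction

Boosting [17, 5] turns a learner that is slightly better than guessing into an accurate one. Fix a distribution $D$ on a domain $\mathcal X$, for instance the empirical distribution of a training set, and a target $f\colon\mathcal X\to\{0,1\}$. A *$\gamma$-weak learner* takes any distribution $D'$ on $\mathcal X$ and returns $h\colon\mathcal X\to\{0,1\}$ with

$$D'[h\ne f]\le \tfrac12-\gamma. \tag{1}$$

It is *two-sided* [11] if (1) also holds conditionally on each label of positive probability.

A majority vote over $O(\gamma^{-2}\log(1/\varepsilon))$ weak hypotheses reaches error $\varepsilon$ [5]. A second family of boosters partitions the domain and calls the weak learner on each part. Kearns and Mansour [10] showed that top-down decision tree learning is a booster of this kind, although trees can need size exponential in $\gamma^{-2}$. Mansour and McAllester [13] allowed nodes to merge. They obtained branching programs of size $S$ with error $2^{-\beta\sqrt S}$, where $\beta$ depends on the weak learner. Branching programs then became the basis of boosting under label noise [9, 11], of agnostic boosting [8], and of an algorithm for multicalibration [6].

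For these algorithms, the size of the program is also the number of weak hypotheses that must be trained. The analysis of martingale boosting [11] gives size $O(\gamma^{-4}\log^2(1/\varepsilon))$, the square of what voting needs. To our knowledge, it has remained open how much of this gap is inherent.

We settle this question for all boosters whose programs test each weak hypothesis at most once per path. The optimal size is $\Theta(\gamma^{-3}\log^2(1/\varepsilon))$. For two-sided learners, as $\gamma,\varepsilon\to0$, it is

$$(1+o(1))\cdot\Big(\frac{3}{8\gamma}\Big)^3\log^2\frac1\varepsilon. \tag{2}$$

If the program may reject a fraction $\delta\ge\varepsilon$ of its inputs [4], the optimal size becomes $\Theta\big(\gamma^{-3}\log(1/\varepsilon)\log(\log(1/\varepsilon)/\delta)\big)$. All logarithms are natural.

The closest earlier lower bounds come from outside boosting. Moore and Shannon [14] found a product of two logarithms in the size of reliable relay networks. Braverman, Garg and Zamir [2] showed that detecting a coin bias of $n^{-c}$ from $n$ tosses needs polynomial width once $c>1/3$, which already points to the exponent $3$. Our proof adapts the energy argument with which Paterson, Peres, Thorup, Winkler and Zwick [16] bounded the overhang of a stack of blocks.

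## 2 Read-Once Programs and Martingale Boosting

A *branching program* is a finite directed acyclic graph with a start vertex. Each internal node holds a binary test and has one outgoing edge per outcome. Each sink outputs $0$, $1$, or the rejection symbol $\bot$. The *size* is the number of internal nodes. The *error* is the probability of outputting $1-f$, and the *rejection rate* is the probability of outputting $\bot$. We permit *random routing*, in which an outcome leads to a later vertex drawn with fresh randomness.

**Definition 1.** A *read-once booster* knows $D$ and $f$ and calls the weak learner adaptively. The number of calls is bounded by an arbitrary function of $\gamma$ and the accuracy parameters. It outputs a branching program whose tests are answers to its calls, such that no directed path tests the answer to the same call twice.

Any booster that makes a separate call for each node is read-once. Let $S(\gamma,\varepsilon,\delta)$ be the least size that a read-once booster can guarantee, over all $D$, $f$ and $\gamma$-weak learners, with error at most $\varepsilon$ and rejection rate at most $\delta$. Let $S_2\le S$ be the same quantity for two-sided learners. We omit $\delta$ when it is zero.

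Martingale boosting is the simplest example. Its node $(i,j)$ receives the inputs that have seen $i$ ones and $j$ zeros.

**Theorem 1 ([11]).** *With a two-sided $\gamma$-weak learner, martingale boosting with $T$ layers has size $O(T^2)$ and error $\exp(-\Omega(\gamma^2T))$.*

One factor of $1/\gamma$ is easy to save. It suffices to run the split-and-merge scheme of [13] with the square-root criterion of [10], and to observe that merging similar nodes has only a second-order cost.

**Proposition 1.** *For $0<\gamma,\varepsilon<1/2$, and without random routing,*

$$S(\gamma,\varepsilon)\le\Big\lceil\frac{\log(2/\varepsilon)}{2\gamma}\Big\rceil\cdot\Big\lceil\frac{2\log(1/\varepsilon)}{3\gamma^2}\Big\rceil .$$

*Remark 1.* Our lower bounds need the read-once condition. Majority on $n$ bits has branching programs of size $O(n\log^3n)$ that reread their inputs [18]. Such a program can evaluate a boosted vote after it has been trained. The boosters of [9, 11, 13] instead train a hypothesis at every node.

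## 3 Boosting through Tilted Coins

From now on we write

$$p=\tfrac12+\gamma,\qquad q=\tfrac12-\gamma,\qquad \ell=\log(p/q).$$

We have $4\gamma\le\ell\le4.4\gamma$ for $\gamma\le1/4$, and $\ell\sim4\gamma$ as $\gamma\to0$. The weakest two-sided hypothesis acts like a coin that shows $1$ with probability $p$ under label $1$, and with probability $q$ under label $0$.

**Definition 2.** The *Bhattacharyya divergence of skew* $\theta\in(0,1)$ between these coins is

$$B_\theta=-\log\big(p^\theta q^{1-\theta}+q^\theta p^{1-\theta}\big).$$

Reweighting one coin by the power $\theta$ of the likelihood ratio gives a tilted coin with normalizer $e^{-B_\theta}$. This identity goes back to Chernoff [3], and Soen [19] uses it for density ratio rejectors. The log density ratio of the tilted coin to the original therefore takes the values $B_\theta\pm\theta\ell$.

Our program accumulates one such ratio for each label. Set

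$$B=B_{2/3},\qquad d=\tfrac23\ell,\qquad g_1=(B+d,\;B-d),\qquad g_0=(B-d,\;B+d).$$

Given thresholds $M_1,M_0>0$, the vertices are the points $x=(x_1,x_0)$ reachable from the origin under the following rules.

1. If $x_1\ge M_1$, output $1$. Otherwise, if $x_0\ge M_0$, output $0$.
2. At any other point, test a weak hypothesis trained on $D$ conditioned on reaching $x$.
3. On outcome $b$, move to $x+g_b$. If that point has a coordinate below $-2d$, move to $x+g_{1-b}$ instead.

Every step adds $2B$ to $x_1+x_0$, so the program is layered and can be trained one layer at a time. Running two one-sided tests together is the idea of Lorden's 2-SPRT [12], and the reflecting walls in rule 3 resemble Page's CUSUM [15].

**Theorem 2.** *Let $\gamma\le1/4$ and $\alpha,\beta\in(0,1]$, and put $\rho=6+\log(1+\log\frac1{\alpha\beta})$. There are thresholds for which the program has size at most*

$$\Big(\frac3{8\gamma}\Big)^3\Big(\log\frac1\alpha+\rho\Big)\Big(\log\frac1\beta+\rho\Big)$$

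*and, with any two-sided $\gamma$-weak learner, errs with probability at most $\alpha$ given $f=0$ and at most $\beta$ given $f=1$.*

The choice of skew has a geometric explanation. The nodes fill a rectangle, and with skew $\theta$ each node occupies area $4\theta\ell B_\theta\approx2\ell^3\theta^2(1-\theta)$. This is largest at $\theta=2/3$, whereas the usual skew $1/2$ minimizes the depth.

## 4 Lower Bounds through Bayes Risk Curves

We first work in the *coin model*, where the label is uniform and every test independently returns it with probability $p$. Let $P$ and $Q$ be the laws of the program's output under labels $1$ and $0$.

**Definition 3.** The *risk curve* and the *area* of a program are

$$R(t)=\sum_o\min\{tP(o),Q(o)\}\quad(t>0),\qquad \mathcal A=\int_{-\infty}^{\infty}\log\frac{\min\{e^z,1\}}{R(e^z)}\,dz .$$

The ratio in the integrand is the factor by which the output reduces the Bayes error when the prior log-odds are $z$. It is always at least $1$.

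Let $\mathcal C$ be the set of concave, piecewise linear functions $F\colon(0,\infty)\to(0,\infty)$ that have finitely many breakpoints and equal $F_0(t)=\min\{t,1\}$ outside a compact subset of $(0,\infty)$. Put $W=2\ell$. A *cut* replaces $F$ by its chord on an interval of the form $[t_0,e^Wt_0]$. The result lies below $F$ and remains in $\mathcal C$.

**Lemma 1.** *For every program of size $S$ in the coin model, there are $F_1,\dots,F_S$ such that each $F_j$ is obtained from $F_{j-1}$ by a cut and $F_S\le R$.*

Thus a test matters only through the range $W$ of its log-likelihood ratio, as in the finite-memory theory of Hellman and Cover [7]. Cuts play the role of the mass-moving steps in [16]. To capture small errors we measure them on a logarithmic scale. For $F\in\mathcal C$, define

$$u_F(z)=\log F(e^z)-\frac z2,\qquad V(F)=\int\Big(\frac14-u_F'(z)^2\Big)dz .$$

**Lemma 2.** *Let a cut take $F$ to $G$, and suppose $F$ has $k$ breakpoints strictly inside the cut interval. Put $\varphi=u_F-u_G$, $a=\int\varphi$ and $E=\int(\varphi')^2$. Then*

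$$E\le V(G)-V(F)+\frac a2, \tag{3}$$

$$a\le\Big(\sqrt{c(k)}+\frac W{\sqrt{120}}\Big)W^{3/2}\sqrt E,\qquad\text{where } c(k)=\frac1{12}\Big(1-\frac1{(k+1)^2}\Big). \tag{4}$$

A cut creates at most two breakpoints, so on average it destroys at most two. The value $c(2)=2/27$ is what makes the next bound match Theorem 2.

**Theorem 3.** *Every program in the coin model satisfies*

$$S\ge\Big(\frac3{2\ell}\Big)^3\cdot\frac1{(1+\ell)^2}\cdot\frac{\mathcal A^{3/2}}{\mathcal A^{1/2}+4}.$$

*Suppose in addition that, for each internal node, all paths to it have the same number of ones minus zeros. Then the bound improves by a factor of $32/27$.*

The second statement covers martingale boosting with any rule for stopping early. An optimal program therefore has to forget votes, which ours does at its walls.

When the rejection rate is much larger than the error, the area alone does not give the right order. A local version of the argument supplies the missing term.

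**Lemma 3.** *Suppose $e^W<10$ and $n=\lfloor\log_{21}\frac1{8\varepsilon}\rfloor\ge1$. A program in the coin model with error at most $\varepsilon$ and rejection rate at most $1/4$ has size*

$$S\ge \frac{n(\log n-74)}{1200\,W^3}.$$

## 5 Optimal Size with and without Rejection

A weak learner can force any read-once booster into the coin model, up to an arbitrarily small change of parameters. The two preceding sections then give matching bounds.

**Theorem 4.** *Uniformly over $0<\gamma,\varepsilon\le1/4$, both $S(\gamma,\varepsilon)$ and $S_2(\gamma,\varepsilon)$ are $\Theta(\gamma^{-3}\log^2(1/\varepsilon))$. As $\gamma,\varepsilon\to0$ at any relative rates,*

$$S_2(\gamma,\varepsilon)=(1+o(1))\Big(\frac3{8\gamma}\Big)^3\log^2\frac1\varepsilon .$$

Hence the square root in the rate of Mansour and McAllester is necessary. Moreover, a booster that trains one hypothesis per node needs $\Omega(\gamma^{-1}\log(1/\varepsilon))$ times as many calls as a voting booster.

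**Theorem 5.** *Uniformly over $0<\gamma\le1/4$ and $0<\varepsilon\le\delta\le1/8$, both $S(\gamma,\varepsilon,\delta)$ and $S_2(\gamma,\varepsilon,\delta)$ are*

$$\Theta\Big(\gamma^{-3}\cdot\log\frac1\varepsilon\cdot\log\frac{\log(1/\varepsilon)}\delta\Big).$$

*If $\gamma,\delta\to0$ and $\log\log(1/\varepsilon)=o(\log(1/\delta))$, then*

$$S_2(\gamma,\varepsilon,\delta)=(1+o(1))\Big(\frac3{8\gamma}\Big)^3\log\frac1\delta\cdot\log\frac\delta{\varepsilon^2}.$$

For fixed $\gamma$, rejecting a small constant fraction of inputs therefore improves the optimal error at size $S$ from $\exp(-\Theta(\sqrt S))$ to $\exp(-\Theta(S/\log S))$.

We obtain exact constants only for two-sided learners and in the limit $\gamma\to0$. For ordinary learners, Theorem 4 and Proposition 1 place the coefficient of $\gamma^{-3}\log^2(1/\varepsilon)$ between $27/512$ and $1/3$.

## 6 Connection to the Coin Problem

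In the *coin problem*, an algorithm reads $n$ independent tosses in order and decides whether heads has probability $1/2+\gamma$ or $1/2-\gamma$. It has $w$ memory states, called its *width*. Its transitions may be random and may depend on time.

Braverman, Garg and Woodruff [1] proved that polynomial width is needed when $\gamma$ is of order $n^{-1/2}$. For $\gamma=n^{-c}$, Braverman, Garg and Zamir [2] located the transition from logarithmic to polynomial width at $c=1/3$. Above the transition, this gives the number of memory bits up to a constant factor. Theorem 3 gives it up to an additive constant.

**Corollary 1.** *For $\gamma\le1/4$, solving the coin problem with error $\varepsilon\le1/3$ requires $nw=\Omega(\gamma^{-3}\log^2(1/\varepsilon))$. For error $1/3$ and $\gamma=n^{-c}$ with fixed $c\in(1/3,1/2)$, the optimal width is $\Theta(n^{3c-1})$.*

The matching upper bound uses the stack-free recursion of [2], with a larger fan-in.

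# Appendix

## A Proof of Proposition 1

For a cell $C\subseteq\mathcal X$, let $D_y(C)=D[C\cap\{f=y\}]$, and define

$$z(C)=\log\frac{D_1(C)}{D_0(C)},\qquad m(C)=\sqrt{D_1(C)D_0(C)}.$$

Cells of mass zero are sent to any sink. Put $M=\log(2/\varepsilon)$, and partition $[-M,M]$ into $\lceil M/(2\gamma)\rceil$ intervals of length at most $4\gamma$. Starting from the single cell $\mathcal X$, repeat the following three steps $T=\lceil 2\log(1/\varepsilon)/(3\gamma^2)\rceil$ times.

*Stop.* Send each cell with $|z(C)|>M$ to the sink of its majority label. Over all rounds, these cells contribute error at most $e^{-M}=\varepsilon/2$.

*Merge.* Unite the remaining cells $C_i$ whose values $z(C_i)$ lie in the same interval into one node $C$. If $z_0$ is the midpoint of the interval, the AM–GM inequality gives

$$m(C)\le\frac{e^{-z_0/2}D_1(C)+e^{z_0/2}D_0(C)}2=\sum_im(C_i)\cosh\frac{z(C_i)-z_0}2\le e^{\gamma^2/2}\sum_im(C_i).$$

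*Split.* At each node $C$, call the weak learner on the equal mixture of the two class-conditional distributions in $C$. Let $a$ and $b$ be the probabilities of $h=1$ under labels $1$ and $0$. Then $a-b\ge2\gamma$. By Cauchy–Schwarz, the values of $m$ on the two new cells sum to

$$m(C)\Big(\sqrt{ab}+\sqrt{(1-b)(1-a)}\Big)\le m(C)\sqrt{1-(a-b)^2}\le e^{-2\gamma^2}m(C).$$

After $T$ rounds the remaining cells have $\sum m(C)\le\frac12e^{-3\gamma^2T/2}\le\varepsilon/2$. This sum bounds the error of giving them their majority labels. Each round creates at most $\lceil M/(2\gamma)\rceil$ nodes. ∎

## B Proof of Theorem 2

*Parameters.* Since $2\sqrt{pq}=1/\cosh(\ell/2)$, we have

$$B=\log\cosh\frac\ell2-\log\cosh\frac\ell6=\int_{\ell/6}^{\ell/2}\tanh s\,ds .$$

The function $\tanh$ is increasing and concave on $[0,\ell/2]$, and $\tanh(\ell/2)=2\gamma$. Hence $4\gamma s/\ell\le\tanh s\le2\gamma$ there. Integrating, and using $4\gamma\le\ell\le\log3$, gives

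$$\tfrac23\gamma d\le B\le\gamma d,\qquad \tfrac83\gamma\le d\le\tfrac34. \tag{5}$$

Definition 2 also gives

$$qe^{B+d}+pe^{B-d}=1. \tag{6}$$

Let $N=\log\frac1{\alpha\beta}$ and $r=3+\log(1+N)$. Take $M_1=\log(1/\alpha)+r$ and $M_0=\log(1/\beta)+r$.

*The walls.* We claim that both coordinates of every reachable point are at least $-2d$. Suppose this holds at $x$, and outcome $0$ is redirected. Then the first coordinate of $x+g_0$ is below $-2d$, so the first coordinate of $x+g_1$ lies in $(-2d,0)$. Its second coordinate is positive, because the coordinates have a positive sum. Outcome $1$ is symmetric, and the claim follows.

*Size.* Internal nodes are points of the lattice $\mathbb Zg_1+\mathbb Zg_0$ in $[-2d,M_1)\times[-2d,M_0)$. Their cells $x+[0,1)g_1+[0,1)g_0$ are disjoint and lie in a rectangle with sides $M_1+4d$ and $M_0+4d$. By (5), each cell has area $4Bd\ge(8\gamma/3)^3$, and $r+4d\le\rho$. This proves the size bound.

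*Error.* Let $\chi(s)=e^s-1-s$ and $\psi(s)=\chi(s_+)$, where $s_+=\max\{s,0\}$. Then $\psi$ is nondecreasing and $0\le\psi\le\chi$. A redirection never increases the value of $\psi$ at the first coordinate. Indeed, redirecting outcome $0$ leaves that coordinate negative, and redirecting outcome $1$ lowers it.

Condition on $f=0$ and on reaching an internal node with first coordinate $s$. The test there returns $1$ with probability at most $q$. By monotonicity, the expected next value of $\psi$ is at most

$$q\,\chi(s_++B+d)+p\,\chi(s_++B-d)=\psi(s)+2\gamma d-B\le\psi(s)+2B,$$

where we used (6) and then (5).

There are at most $(M_1+M_0)/(2B)+1$ layers of internal nodes. Summing over them, the expected value of $\psi(x_1)$ at the sink, given $f=0$, is at most

$$M_1+M_0+2B\le N+2r+1\le3N+7\le e^r/2 .$$

At a sink labelled $1$ we have $\psi(x_1)\ge\chi(M_1)\ge e^{M_1}/2$, because $M_1\ge3$. Markov's inequality bounds the probability of such a sink by $e^{r-M_1}=\alpha$. The argument for $f=1$ is the same with the coordinates exchanged. ∎

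## C Proof of Lemma 1

Order the internal nodes topologically as $v_1,\dots,v_S$. Let $Z_j$ be the first visited vertex outside $\{v_1,\dots,v_j\}$, and let $P_j,Q_j$ be its laws under the two labels. Define the concave function

$$R_j(t)=\sum_v\min\{tP_j(v),Q_j(v)\}.$$

Then $R_0=F_0$. The map $(a,b)\mapsto\min\{ta,b\}$ is positively homogeneous and superadditive. Since the output is a function of $Z_S$, it follows that $R_S\le R$.

Let $a=P_{j-1}(v_j)$ and $b=Q_{j-1}(v_j)$. These are both positive or both zero. Passing from $Z_{j-1}$ to $Z_j$ splits the pair $(a,b)$ into $(ap,bq)$ and $(aq,bp)$, and then distributes these pairs among later vertices. Therefore

$$R_j(t)\ge R_{j-1}(t)-\min\{ta,b\}+\min\{tap,bq\}+\min\{taq,bp\}.$$

Suppose $a,b>0$. The last two terms sum to $ta$ if $ta/b\le q/p$, and to $b$ if $ta/b\ge p/q$. So $R_j\ge R_{j-1}$ outside the open interval

$$I_j=\Big(\frac ba\,e^{-\ell},\ \frac ba\,e^{\ell}\Big).$$

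If $a=b=0$, the same holds with $I_j=(e^{-\ell},e^\ell)$.

Let $F_j$ be the cut of $F_{j-1}$ on $I_j$, and assume inductively that $F_{j-1}\le R_{j-1}$. Then $F_j\le R_j$ outside $I_j$, including at its endpoints. On $I_j$ the function $F_j$ is linear and $R_j$ is concave, so the inequality holds there too. ∎

## D Proof of Lemma 2

Each linear piece of a function in $\mathcal C$ has the form $\lambda t+\mu$ with $\lambda,\mu\ge0$, because its extension dominates a positive function on $(0,\infty)$. On such a piece,

$$u_F'=\frac{\lambda e^z}{\lambda e^z+\mu}-\frac12\in\Big[-\frac12,\frac12\Big],\qquad u_F''=\frac14-(u_F')^2. \tag{7}$$

Write $u=u_F$ and $v=u_G$. Let $I$ be the cut interval in the variable $z$, which has length $W$. The function $\varphi$ is nonnegative and Lipschitz, and it vanishes outside the interior of $I$. Since $v$ is smooth on $I$, integration by parts gives

$$V(G)-V(F)=\int_I\big((u')^2-(v')^2\big)=E+2\int_I\varphi'v'=E-2\int_I\varphi v''\ge E-\frac a2 .$$

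This is (3).

The breakpoints of $F$ divide $I$ into intervals $J_0,\dots,J_k$, with lengths $w_i$ and midpoints $m_i$. Let $m$ be the midpoint of $I$. Inside each $J_i$, (7) gives $\varphi''=-\varphi'\cdot(u'+v')$, and hence $|\varphi''|\le|\varphi'|$. For $z\in J_i$, define

$$\sigma(z)=m_i-m,\qquad\kappa(z)=\frac12\Big(\frac{w_i^2}4-(z-m_i)^2\Big).$$

Then $z-m=\sigma-\kappa'$, and $\kappa$ vanishes at the endpoints of every $J_i$. Integrating by parts twice,

$$a=-\int_I(z-m)\varphi'=-\int_I\sigma\varphi'-\sum_i\int_{J_i}\kappa\varphi''\le\big(\|\sigma\|_2+\|\kappa\|_2\big)\sqrt E .$$

The functions $\sigma$ and $\kappa'$ are orthogonal, and $\sum_iw_i^3\ge W^3/(k+1)^2$ by convexity. Thus

$$\|\sigma\|_2^2=\frac{W^3-\sum_iw_i^3}{12}\le c(k)W^3,\qquad\|\kappa\|_2^2=\sum_i\frac{w_i^5}{120}\le\frac{W^5}{120}.$$

This proves (4). ∎

## E Proof of Theorem 3

We may assume $\mathcal A>0$. Take the cuts from Lemma 1, and let $a_j,E_j,k_j$ be the quantities of Lemma 2 for the $j$th cut. Put

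$$g=u_{F_0}-u_{F_S}\ge0,\qquad A=\int g=\sum_ja_j .$$

Since $F_S\le R$, we have $A\ge\mathcal A$.

*Total energy.* We have $u_{F_0}(z)=-|z|/2$ and $V(F_0)=0$. By (7), $g$ is $1$-Lipschitz, nondecreasing for $z<0$ and nonincreasing for $z>0$. It has compact support, and

$$\tfrac14-(u_{F_S}')^2=|g'|(1-|g'|)\le|g'|.$$

It follows that $V(F_S)\le2g(0)$ and $A\ge g(0)^2$. Summing (3) gives

$$\sum_jE_j\le2\sqrt A+\frac A2 .$$

*Breakpoints.* The function $F_0$ has one breakpoint and $F_S$ has at least one. The $j$th cut destroys $k_j$ breakpoints and creates at most two, so $\sum_jk_j\le2S$. Since $c$ is increasing and concave on $[0,\infty)$,

$$\sum_jc(k_j)\le S\,c(2)=\frac{2S}{27}.$$

*Combining the bounds.* Sum (4) and apply Cauchy–Schwarz to each of its two terms. This yields

$$A^2\le W^3S\Big(\sqrt{\frac2{27}}+\frac W{\sqrt{120}}\Big)^2\Big(\frac A2+2\sqrt A\Big)\le\frac{W^3S}{27}\,(1+\ell)^2\big(A+4\sqrt A\big),$$

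where the last step uses $\sqrt{27/240}\le1/2$. The first claim follows because $A^{3/2}/(A^{1/2}+4)$ is increasing in $A$.

Under the additional hypothesis, each ratio $b/a$ in Appendix C is an integer power of $e^\ell$. In the variable $z$, all cut endpoints and all breakpoints then lie in $\ell\mathbb Z$. Hence $k_j\le1$, and $c(2)$ may be replaced by $c(1)=1/16$. Since $\sqrt{16/120}\le1/2$, the bound improves by $c(2)/c(1)=32/27$. ∎

## F Proof of Lemma 3

A program with error at most $\varepsilon$ and rejection rate at most $\delta$ has $P(0)+Q(1)\le2\varepsilon$ and $P(\bot)+Q(\bot)\le2\delta$. For $t\ge1$, use $R(t)\le tP(0)+Q(1)+Q(\bot)$. For $t\le1$, use $R(t)\le tP(0)+tP(\bot)+Q(1)$. Together these give

$$\frac{R(t)}{\min\{t,1\}}\le2\varepsilon\max\{t,1/t\}+2\delta. \tag{8}$$

Take the cuts from Lemma 1. The function $F_S$ is nondecreasing, and (8) gives $F_S(21^n)\le3/4$.

For $0\le i<n$, put $T_i=21^i$, and let $S_i$ count the cuts that meet $[2T_i,20T_i]$. No cut contains one of these intervals, because $e^W<10$. Each cut therefore meets at most two of them, and $\sum_iS_i\le2S$.

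Fix $i$ and $\eta>0$. Let $\Lambda$ be the chord of $t\mapsto F_S(T_it)$ on $[1,21]$, and set

$$H_j(t)=F_j(T_it)-\Lambda(t)+\eta .$$

Each $H_j$ is positive and concave on $[1,21]$. Consequently $y_j=\log H_j$ satisfies $|y_j'|\le1$ on $K=[2,20]$. Put

$$\varphi_j=y_{j-1}-y_j\ge0,\qquad E_j=\int_K(\varphi_j')^2,\qquad g=y_0-y_S,\qquad G=g(2).$$

On $K$ we have $|g-G|\le36$.

Let $J$ be the part of $K$ covered by the rescaled $j$th cut. On $J$ the function $H_j$ is linear, so $y_j''\le0$. Integrating by parts as in Appendix D, now with boundary terms,

$$\int_K\big((y_{j-1}')^2-(y_j')^2\big)=E_j+2\int_J\varphi_j'y_j'\ge E_j-2\varphi_j(2)-2\varphi_j(20).$$

Summing over $j$ gives $\sum_jE_j\le18+2g(2)+2g(20)\le4G+90$.

A nonempty $J$ has length at most $20W$, and $\varphi_j$ vanishes at one of its endpoints. Hence $\int_K\varphi_j\le(20W)^{3/2}\sqrt{E_j}$. By Cauchy–Schwarz,

$$18(G-36)\le\int_Kg\le(20W)^{3/2}\sqrt{S_i(4G+90)} .$$

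If $G\ge72$, this implies $81G^2\le48000\,W^3S_iG$. In all cases, therefore, $G\le72+600W^3S_i$.

Now $H_0(2)\ge1/4$, while $H_S(2)\le F_S(21T_i)-F_S(T_i)+\eta$. Letting $\eta\to0$,

$$F_S(21T_i)-F_S(T_i)\ge\tfrac14\exp\big(-72-600W^3S_i\big).$$

The left-hand sides sum to at most $3/4$. Jensen's inequality gives $n\exp(-72-1200W^3S/n)\le3$, and the lemma follows. ∎

## G Proof of Theorem 4

The upper bounds are Proposition 1 and Theorem 2 with $\alpha=\beta=\varepsilon$.

*Reduction to the coin model.* Consider a read-once booster that makes at most $K$ calls and guarantees error $\varepsilon$ and rejection rate $\delta$. Fix $\gamma<\gamma''<\gamma'<1/2$ and a large integer $N$. Define

$$\Xi=\Big\{\xi\in\{0,1\}^N:\sum_i\xi_i\le\big(\tfrac12-\gamma''\big)N\Big\},\qquad\mathcal X=\{0,1\}\times\Xi,\qquad f(y,\xi)=y .$$

Under $\widetilde D$, let $y$ be uniform and let the $\xi_i$ be independent Bernoulli$(\frac12-\gamma')$ variables, independent of $y$. Let $D$ be $\widetilde D$ conditioned on $\xi\in\Xi$. The total variation distance $\eta_N$ between them tends to $0$ as $N\to\infty$.

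On a query $D'$, the weak learner picks for each label $y$ an index $i_y$ that it has not yet used for that label, such that

$$D'[\xi_{i_y}=1\mid f=y]\le\tfrac12-\gamma .$$

Such an index exists for large $N$, because the average of this probability over the unused indices is at most $(\frac12-\gamma'')N/(N-K)$. If the label has probability zero, any unused index will do. The learner returns $h(y,\xi)=y\oplus\xi_{i_y}$. This is a valid two-sided answer for every $D'$.

Fix the resulting program. Under $\widetilde D$ and given $y$, the answers to different calls are independent, and each equals $y$ with probability $\frac12+\gamma'$. No path tests an answer twice, so the output has exactly the law it has in the coin model with parameter $\gamma'$. In that model the error is at most $\varepsilon+\eta_N$ and the rejection rate is at most $\delta+\eta_N$. We can take $\gamma'-\gamma$ and $\eta_N$ arbitrarily small.

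*The lower bound.* When $\delta=0$ we may assume that the program has no rejecting sink. In the coin model, (8) shows that such a program with error at most $\varepsilon<1/2$ has

$$\mathcal A\ge\int\Big(\log\frac1{2\varepsilon}-|z|\Big)_+dz=\log^2\frac1{2\varepsilon}. \tag{9}$$

Apply Theorem 3 to the reduction, let $N\to\infty$, and then let $\gamma'\downarrow\gamma$. With $L=\log\frac1{2\varepsilon}$, we obtain

$$S_2(\gamma,\varepsilon)\ge\Big(\frac3{2\ell}\Big)^3\frac{L^3}{(1+\ell)^2(L+4)} .$$

This gives both the uniform and the asymptotic lower bound. ∎

## H Proof of Theorem 5

*Upper bound.* First take a two-sided learner. Run the program of Theorem 2 with $\alpha=\beta=\delta/2$ to get a tentative label $y$. Then pass the input to a second such program, trained on the inputs with that tentative label. Give the second program error at most $\varepsilon/\delta$ on label $1-y$ and at most $\delta/2$ on label $y$. Output $y$ if the two programs agree, and $\bot$ otherwise.

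A wrong output requires both stages to err, which has probability at most $\varepsilon/2$. A rejection requires the first stage to err, or the second to err after a correct first stage. This has probability at most $\delta$. For some $\rho=O(1+\log\log(1/\varepsilon))$, the three programs have total size at most

$$\Big(\frac3{8\gamma}\Big)^3\Big(\log\frac2\delta+\rho\Big)\Big(\log\frac{2\delta}{\varepsilon^2}+3\rho\Big).$$

This proves both upper bounds for $S_2$.

For an ordinary learner we use the balancing step of [11]. A node reached by only one label is routed as if its test had returned that label. At any other node, a call on the balanced distribution gives $a-b\ge2\gamma$, in the notation of Appendix A. If $a+b\ge1$, follow the test with probability $1/(a+b)$, and otherwise follow the edge for outcome $0$. The new rates sum to $1$ and differ by at least $\gamma$, so the node has two-sided advantage at least $\gamma/2$. The case $a+b<1$ is symmetric. The size bound grows by a factor of $8$.

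*Lower bound.* Put $L=\log\frac1{4\varepsilon}$ and $L'=\log\frac1{4\delta}$, so that $L\ge L'\ge\log2$. In the coin model, (8) gives

$$\mathcal A\ge\int\big(\min\{L-|z|,\,L'\}\big)_+\,dz=L'(2L-L').$$

Theorem 3 and the reduction of Appendix G now give the asymptotic lower bound. They also give $S_2=\Omega(\gamma^{-3}\log(1/\varepsilon)\log(1/\delta))$ uniformly.

It remains to show that $S_2=\Omega(\gamma^{-3}\log(1/\varepsilon)\log\log(1/\varepsilon))$. For $\varepsilon$ below a small absolute constant, apply Lemma 3 to the reduction, with error $2\varepsilon$ and rejection rate $2\delta\le1/4$. Its hypothesis holds for $\gamma'$ close to $\gamma$, since $e^{2\ell}\le9$. For larger $\varepsilon$, the factor $\log\log(1/\varepsilon)$ is bounded and the previous estimate suffices. The maximum of the two lower bounds has the claimed order. ∎

## I Proof of Corollary 1

An algorithm of width $w$ on $n$ tosses is a program of size at most $nw$ in the coin model. The lower bounds follow from Theorem 3 and (9).

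*An amplifier.* For odd $k$, run a $\pm1$ walk from $0$, driven by the tosses, until it reaches $\pm k$ or has made $k^2$ steps. Let $T$ be the stopping time and $Y\ne0$ the final position. The amplifier outputs the sign of $Y$.

For a fair coin, $\mathbb EY^2=\mathbb ET$. We always have $Y^2+T\ge k^2$ and $|Y|\le k$, so $\mathbb E|Y|\ge k/2$. Now let heads have probability $\frac12+b$, where $0\le kb\le1/4$. A change of measure to the fair coin, followed by symmetry, gives

$$\Pr[Y>0]-\Pr[Y<0]=\mathbb E\Big[(1-4b^2)^{T/2}\sinh\big(|Y|\operatorname{artanh}2b\big)\Big]\ge(1-4b^2k^2)\,bk\ge\tfrac34bk .$$

The output is a monotone function of the tosses, and it changes sign when they all do. So the amplifier turns any advantage of at least $b$ into an advantage of at least $3kb/8$.

*Recursion.* Let $k$ be the least odd integer above $Cn^{3c-1}$, for a constant $C\ge1$ chosen below. Put $b_0=\gamma$. Let $k_i$ be the largest odd integer at most $\min\{k,1/(4b_{i-1})\}$, and put $b_i=3k_ib_{i-1}/8\le3/32$. Stop at the first level $r$ with $k_r<k$.

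Since $3c-1<c$, we have $k_1=k$ for large $n$. Since $3c-1>0$, for large $n$ the number $r$ is bounded in terms of $c$ alone. Moreover $k_r\ge1/(12b_{r-1})$, so $b_r\ge1/32$. Finally, $\prod_ik_i\le(8/3)^r/\gamma$.

Level $1$ runs the amplifier directly, with $n_1=k^2$ tosses and width $2k+1$. Level $i$ runs the amplifier with parameter $k_i$ on independent outputs of level $i-1$. Its walk has at most $2k_i^3$ nonterminal pairs of time and position. Reserve a separate block of $n_{i-1}$ tosses for each pair, ordered by time. During a block, run level $i-1$ if the walk is at that pair, and otherwise wait.

An active run need not store the position of the outer walk, because the clock identifies the block. A waiting state stores only the position and whether the current step has been taken. Level $i$ therefore adds $O(k_i)$ to the width. The total width is $O(rk)$, and the total length is

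$$n_r\le\frac{2^r}k\prod_ik_i^3=O_c\Big(\frac{\gamma^{-3}}k\Big)=O_c\Big(\frac nC\Big).$$

A majority over a constant number of repetitions reduces the error to $1/3$, and multiplies length and width by constants. For $C$ large enough, the length is at most $n$ and the width is $O_c(n^{3c-1})$. ∎
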